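# A SHORT PROOF OF NEDOMA'S THEOREM ON PARALLEL SUPPORTING HYPERPLANES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $m$ nonempty connected compact sets in $\mathbb{R}^m$ be such that every choice of one vector from each is linearly independent. A theorem of Nedoma says that exactly one linear function has arbitrarily prescribed minima on these sets. A short proof is given which needs only compactness and the intermediate value theorem. It also yields an error bound for approximate solutions.

*Keywords*: set family, supporting hyperplane, vague matrix, bi-Lipschitz mapping.

*MSC 2020*: 15A03, 15A39, 52A20, 90C34

## 1. Introduction

A board laid on three well-spaced stones finds one position in which it touches them all, whatever their shapes. Nedoma [11, Theorem 1], extending his earlier work [10], proved a general form of this fact for a linearly independent family of $m$ connected compact sets in $\mathbb{R}^m$. The aim of this note is to give a simpler proof of his theorem under the same assumptions.

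Related support problems have been treated by several methods. Bisztriczky's theorem [2] on common tangents of separated convex bodies has been proved by a deformation argument [4], by Kakutani's fixed point theorem [8], and by polarity together with the Ewald–Larman–Rogers theorem [5]. Hyperplanes cutting off prescribed portions of well-separated sets have been obtained from Brouwer's theorem [1] and from the Poincaré–Miranda theorem [3]. Mangolte and Raffalli [9] find a common supporting hyperplane of suitably placed connected sets as an extreme point in the dual space. Their argument neither prescribes the sides on which the sets lie nor gives uniqueness.

The closest earlier argument is Nedoma's own. It is an induction in which one set at a time is allowed to be larger than a point. Each step uses two comparison lemmas, an infinite exchange process, nested compact sets, a passage to subsequences and a separate proof of uniqueness. We keep this induction, as well as the idea of using connectedness through intermediate values. The rest is replaced by one estimate, which gives uniqueness at once and reduces the inductive step to finding a zero of a monotone function of one real variable.

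The two devices used are familiar in other settings. For minima of two affine functions, the identity (3) below and the resulting estimate occur in error bounds for complementarity problems [6]. Mappings that change a single coordinate are a classical tool of calculus [12, Chapter 10]. The contribution of this note is the observation that together they prove the whole theorem.

## 2. Parallel supporting hyperplanes (PSH)

We use the terminology of [11]. Put $J=\{1,\dots,m\}$, let $e^k$ be the $k$-th unit vector, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 1.** Given nonempty compact sets $\mathcal{A}^1,\dots,\mathcal{A}^m\subset\mathbb{R}^m$, the set $\mathbf{A}$ of all matrices $A=(a^1,\dots,a^m)$ with columns $a^j\in\mathcal{A}^j$ is a *square vague matrix* (*$V$-matrix*). It is *connected* if every $\mathcal{A}^j$ is connected, and *regular* if every $A\in\mathbf{A}$ is nonsingular.

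To a square $V$-matrix $\mathbf{A}$ we assign the mapping $f_{\mathbf{A}}\colon\mathbb{R}^m\to\mathbb{R}^m$ with coordinates

$$f_{\mathbf{A}}(z)_j=\min\{a^Tz;\ a\in\mathcal{A}^j\},\qquad j\in J. \tag{1}$$

**Problem PSH$(\mathbf{A},c)$.** Given $c\in\mathbb{R}^m$, solve the equation $f_{\mathbf{A}}(z)=c$.

For $z\neq0$, the equation says that each of the parallel halfspaces $\{x;\ z^Tx\geqslant c_j\}$ supports the corresponding set $\mathcal{A}^j$.

**Theorem 1** (Nedoma). *Let $\mathbf{A}$ be a connected regular square $V$-matrix. Then Problem PSH$(\mathbf{A},c)$ has exactly one solution for every $c\in\mathbb{R}^m$.*

Recall that a mapping $f$ is *bi-Lipschitz* if there are $\alpha,\beta>0$ such that

$$\alpha\|z-w\|\leqslant\|f(z)-f(w)\|\leqslant\beta\|z-w\|\qquad\text{for all } z,w. \tag{2}$$

Such a mapping is continuous and injective. The property passes to compositions and to inverses of bijections.

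**Lemma 1.** *If $\mathbf{A}$ is a connected regular square $V$-matrix, then $f_{\mathbf{A}}$ is bi-Lipschitz.*

P r o o f. Fix $z,w\in\mathbb{R}^m$ and $j\in J$. Let $p,q\in\mathcal{A}^j$ attain the minimum (1) for $z$ and $w$, respectively. Then

$$p^T(z-w)\leqslant f_{\mathbf{A}}(z)_j-f_{\mathbf{A}}(w)_j\leqslant q^T(z-w).$$

Since $\mathcal{A}^j$ is connected, the middle term equals $(a^j)^T(z-w)$ for some $a^j\in\mathcal{A}^j$. Taking these vectors as columns, we obtain

$$f_{\mathbf{A}}(z)-f_{\mathbf{A}}(w)=A^T(z-w)\qquad\text{for some } A\in\mathbf{A}. \tag{3}$$

Thus (2) holds with $\alpha$ and $\beta$ equal to the minimum and the maximum of $\|A^Tu\|$ on the compact set $\{(A,u);\ A\in\mathbf{A},\ \|u\|=1\}$. Regularity gives $\alpha>0$. □

P r o o f of Theorem 1. Uniqueness follows from Lemma 1. We prove existence by induction on the number of sets $\mathcal{A}^j$ having more than one point. If there are none, the problem is a nonsingular linear system.

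Otherwise, shrink one such set $\mathcal{A}^k$ to one of its points. The resulting $V$-matrix $\mathbf{B}\subset\mathbf{A}$ is connected and regular, so $f_{\mathbf{B}}$ is a bijection by the inductive assumption. By Lemma 1, the mapping

$$g=f_{\mathbf{A}}\circ f_{\mathbf{B}}^{-1}$$

is bi-Lipschitz. Since $f_{\mathbf{A}}$ and $f_{\mathbf{B}}$ differ only in the $k$-th coordinate, $g$ changes only that coordinate. Hence

$$g(c+te^k)=c+\varphi(t)e^k,\qquad t\in\mathbb{R},$$

where $\varphi\colon\mathbb{R}\to\mathbb{R}$ is bi-Lipschitz as well. Being continuous and injective, $\varphi$ is monotone. By the lower bound in (2), it therefore tends to infinities of opposite signs as $t\to\pm\infty$. So $\varphi(t^*)=0$ for some $t^*$, and $z^*=f_{\mathbf{B}}^{-1}(c+t^*e^k)$ satisfies $f_{\mathbf{A}}(z^*)=c$. □

N o t e 1. The proof of [11, Lemma 1] joins two points of $\mathcal{A}^k$ by a curve, which a connected compact set need not contain. Here we use only the fact that a continuous real function maps a connected set onto an interval.

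N o t e 2. After Lemma 1, existence could also be deduced from Brouwer's invariance of domain or, with some further work, from Clarke's inverse function theorem [7]. These theorems are not needed, because the columns of a $V$-matrix vary independently. The coordinates of $f_{\mathbf{A}}$ can thus be made linear one at a time without losing (2).

## 3. Common supporting halfspaces

The geometric statement [11, Theorem 3] follows directly.

**Corollary 1.** *Under the assumptions of Theorem* 1, *exactly two closed halfspaces support all the sets $\mathcal{A}^1,\dots,\mathcal{A}^m$.*

P r o o f. Put $e=(1,\dots,1)^T$. A halfspace $\{x;\ z^Tx\geqslant\sigma\}$, $z\neq0$, supports all the sets if and only if $f_{\mathbf{A}}(z)=\sigma e$. As $f_{\mathbf{A}}$ is injective and $f_{\mathbf{A}}(0)=0$, the value $\sigma=0$ is excluded. Multiplying $(z,\sigma)$ by a positive number, we may assume $\sigma=\pm1$. For each sign, Theorem 1 gives exactly one $z$, and this $z$ is nonzero. The two halfspaces differ, since only the one with $\sigma=-1$ contains the origin. □

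## 4. Solving the PSH-problem approximately

The polyhedral approximation algorithm of [11, Section 4] solves the problem for smaller $V$-matrices $\mathbf{B}\subset\mathbf{A}$. It tests each resulting vector $z$ by means of the quantity

$$\varepsilon(z)=\min\{f_{\mathbf{A}}(z)_j-c_j;\ j\in J\}.$$

Lemma 1 turns this test into an error bound.

**Corollary 2.** *Let $\mathbf{A}$ be a connected regular square $V$-matrix, let $z^*$ solve PSH$(\mathbf{A},c)$, and put $\alpha=\min\{\|A^Tu\|;\ A\in\mathbf{A},\ \|u\|=1\}$. Then*

(i) $\|z-z^*\|\leqslant\|f_{\mathbf{A}}(z)-c\|/\alpha$ *for every* $z\in\mathbb{R}^m$;

(ii) $\|z-z^*\|\leqslant\sqrt{m}\,|\varepsilon(z)|/\alpha$ *if $z$ solves PSH$(\mathbf{B},c)$ for a $V$-matrix $\mathbf{B}\subset\mathbf{A}$.*

P r o o f. Assertion (i) is the lower bound in (2) with $w=z^*$. In case (ii) we have $f_{\mathbf{A}}(z)\leqslant f_{\mathbf{B}}(z)=c$ coordinatewise. Hence every coordinate of $f_{\mathbf{A}}(z)-c$ lies in $[\varepsilon(z),0]$, and (i) applies. □

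*References*

[1] *I. Bárány, A. Hubard, J. Jerónimo*: Slicing convex sets and measures by a hyperplane. Discrete Comput. Geom. *39* (2008), 67–75.

[2] *T. Bisztriczky*: On separated families of convex bodies. Arch. Math. *54* (1990), 193–199.

[3] *M. Borzechowski, S. Haslebacher, H. P. Hoang, P. Schnider, S. Weber*: Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements. arXiv:2602.10795 (2026).

[4] *S. E. Cappell, J. E. Goodman, J. Pach, R. Pollack, M. Sharir, R. Wenger*: Common tangents and common transversals. Adv. Math. *106* (1994), 198–215.

[5] *F. Castillo, J. Doolittle, J. A. Samper*: Common tangents to convex bodies. arXiv:2108.13569 (2021).

[6] *X. Chen, S. Xiang*: Computation of error bounds for P-matrix linear complementarity problems. Math. Program. *106* (2006), 513–525.

[7] *F. H. Clarke*: On the inverse function theorem. Pacific J. Math. *64* (1976), 97–102.

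[8] *T. Lewis, B. von Hohenbalken, V. Klee*: Common supports as fixed points. Geom. Dedicata *60* (1996), 277–281.

[9] *F. Mangolte, C. Raffalli*: On a question of supports. arXiv:2202.04532 (2022).

[10] *J. Nedoma*: Vague matrices in linear programming. Ann. Oper. Res. *47* (1993), 483–496.

[11] *J. Nedoma*: Support properties of a family of connected compact sets. Math. Bohem. *126* (2001), 67–79.

[12] *W. Rudin*: Principles of mathematical analysis. 3rd ed., McGraw-Hill, New York, 1976.
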